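# On the Price of Latent Covariate Shift in Imitation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study imitation in a contextual MDP when the context is visible online but is missing from the demonstrations, where it also has a different distribution. We first show that a context-free reward does not make this problem solvable, contrary to a theorem of Tennenholtz et al. (2021). We then determine what does, for every irreducible finite MDP whose transitions and rewards are affine in the context. Under any fixed density ratio $\Gamma\ge2$, the regret can be driven to zero if and only if at most one deterministic policy hides the context. When no policy hides it, the minimax regret from $n$ demonstrations of length $H$ has order
$$\min\Big\{1,\ \frac{\operatorname{arccosh}^2\Gamma}{\sqrt H\,\min\{H,\log n\}^{3/2}}\Big\}$$
for all $\Gamma\ge1+1/H$ and $n\ge(H\Gamma)^5$. A single algorithm attains this rate without knowing $\Gamma$. Finally, we show that an entropy-regularized expert with a context-free reward is far easier to learn from. Demonstrations of logarithmic length then give polynomially small regret, in polynomial time, with no parametric assumption on the dynamics.

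## 1 Introduction

Demonstrations often omit information that the demonstrator used. A caregiver adapts to a patient's impairment, but the log contains only movements. A system trained on the log may observe the impairments of its own patients, and those patients may come from a different population.

Tennenholtz et al. (2021) formalized this situation as confounded imitation in a contextual MDP. They placed its difficulty on a spectrum. At one end, the transitions ignore the context and imitation is impossible. At the other, the reward ignores the context, and they state that matching stationary distributions is optimal under any shift. For the cases in between they gave a sensitivity bound, and they left the use of the dynamics to reconstruct the context as a direction for future work.

This paper determines when imitation under a latent shift is possible and what the shift costs, for affine contextual MDPs. The resource that overcomes the shift is the length of each demonstration. With unlimited data and $\Gamma\ge2$, a small regret $\epsilon$ requires length $\Theta(\log\Gamma/\sqrt\epsilon)$. The tolerable shift is thus exponential in the length. At fixed $\Gamma$ the regret falls as $H^{-2}$, although one trajectory typically locates its context only to accuracy $H^{-1/2}$.

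We make four contributions. (1) We give a counterexample to the sufficiency of context-free rewards (Proposition 1). (2) We give a necessary and sufficient condition for imitation under shift, and find the minimax regret jointly in $n$, $H$ and $\Gamma$ (Theorem 1). The lower bound holds for each individual family of dynamics (Theorem 2). (3) We give a distribution matching algorithm that attains this regret and adapts to the unknown shift (Theorem 3). (4) We show that context-free rewards do suffice when the expert is entropy-regularized (Theorem 4).

## 2 Preliminaries

**Online Environment.** There are $S$ states, $A\ge2$ actions, an initial state distribution $\nu$ and a discount $\gamma\in(0,1)$. A context $x\in\mathcal X$ determines transitions $P_x$ and rewards $r_x(s,a)\in[0,1]$. Online, the context is drawn from $\rho_o$ and shown to the agent.

A *rule* is a map from states to actions. We write $\Pi$ for the set of rules, $K=A^S$ for their number, and $P^\pi_x$ for the transition matrix of rule $\pi$ in context $x$. Values are normalized:
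$$v^r_x(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^tr_x(s_t,a_t).$$
Our algorithms return a policy $\hat\pi(\cdot\mid x)$ that draws a rule at the start of the episode. Our lower bounds allow arbitrary policies.

**Confounded Expert Data.** In each context the expert follows an optimal rule $\pi^*_x$. A demonstration is produced by drawing $x\sim\rho_e$, running $\pi^*_x$ for $H$ transitions, and keeping only the states and actions. We measure the shift by a number $\Gamma\ge1$ such that
$$\rho_o\le\Gamma\rho_e .$$
Thus $\Gamma=1$ means no shift. No density or smoothness assumption is made on either distribution.

**Regret.** The learner receives $n$ independent demonstrations. As in the causal formulation of Tennenholtz et al. (2021), it knows $P$, $\nu$ and $\rho_o$. It does not know $r$ or $\rho_e$ and never observes a reward. Its regret is
$$\mathrm{Reg}=\mathbb E_{x\sim\rho_o}\big[\max_\pi v^r_x(\pi)-v^r_x(\hat\pi)\big].$$

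Section 3 uses two assumptions.

**Assumption 1 (Affine Contexts).** The set $\mathcal X\subset\mathbb R^d$ is compact and convex, and has more than one point. The map $x\mapsto P_x$ is affine. The reward belongs to the class $\mathcal R$ of all $[0,1]$-valued rewards that are affine in $x$.

**Assumption 2 (Irreducibility).** There is an integer $\tau$ such that, for every context, rule and starting state, each given state appears among the first $\tau$ states with probability at least $1/2$.

Assumption 1 includes the mixtures of base MDPs of Modi et al. (2018), and $\mathcal R$ contains every context-free reward. By compactness, Assumption 2 just says that every $P^\pi_x$ is irreducible.

For fixed dynamics, the minimax regret is
$$R(n,H,\Gamma)=\inf_{\text{learners}}\ \sup_{r\in\mathcal R,\ \pi^*,\ \rho_o\le\Gamma\rho_e}\mathbb E\,\mathrm{Reg}.$$

**A Two-State Example.** Take states $\{0,1\}$, actions $\{a_0,a_1\}$, uniform $\nu$, and contexts $u\in[-1,1]$, with
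$$P_u(1\mid s,a_1)=\frac{2+u}4,\qquad P_u(1\mid s,a_0)=\frac{2-u}4 .\tag{1}$$

**Notation.** The letters $c,C$ denote positive absolute constants, and $c_P,C_P$ may depend on $(\mathcal X,P,\gamma)$. We write $T_m$ for the Chebyshev polynomial of degree $m$ and put $\Phi(z)=\operatorname{arccosh}^2(1+z)$. As the inverse of the convex function $\cosh\sqrt y-1$, the function $\Phi$ is increasing and concave. It satisfies $\min\{z,1\}\le\Phi(z)\le2z$.

## 3 Imitating an Optimal Expert under Covariate Shift

We first revisit context-free rewards. We then state the main theorem, followed by the lower and upper bounds behind it. Proofs are in Appendix A.

### 3.1 Context-Free Reward

Let $d^\pi_\rho$ be the discounted state-action distribution of $\pi$, averaged over $x\sim\rho$. Theorem 3 of Tennenholtz et al. (2021), in the arXiv version of October 2021, assumes a context-free reward and $\operatorname{Supp}\rho_o\subseteq\operatorname{Supp}\rho_e$. It concludes that every deterministic $\pi_0$ with $d^{\pi_0}_{\rho_o}=d^{\pi^*}_{\rho_e}$ is optimal.

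**Proposition 1 [Insufficiency of Context-Free Reward].** *In example (1) with $r(s,a)=s$, there are distributions $\rho_o\le3\rho_e$ with the same four-point support, and a deterministic policy $\pi_0$, such that $d^{\pi_0}_{\rho_o}=d^{\pi^*}_{\rho_e}$ and $\pi_0$ has regret $\gamma/16$.*

Matching only guarantees that the learner earns under $\rho_o$ what the expert earned under $\rho_e$. If the expert faced harder contexts, the learner matches it by making mistakes. Theorem 2 shows that no other learner avoids this problem.

### 3.2 The Minimax Regret

**Definition 1 (Blind Rule).** A rule $\pi$ is *blind* if $P^\pi_x=P^\pi_{x'}$ for two distinct contexts $x,x'\in\mathcal X$.

No rule is blind in (1). At the other extreme, every rule is blind when the transitions are context-free. Define
$$\varphi(n,H,\Gamma)=\min\Big\{1,\ \frac{\operatorname{arccosh}^2\Gamma}{\sqrt H\,\min\{H,\log n\}^{3/2}}\Big\}.$$

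**Theorem 1 [Price of Latent Shift].** *Let Assumptions 1 and 2 hold, and let $H\ge1$, $\Gamma\ge1+1/H$ and $n\ge(H\Gamma)^5$.*

*(a) If no rule is blind, then $c\,\varphi(n,H,\Gamma)\le R(n,H,\Gamma)\le C_P\,\varphi(n,H,\Gamma)$.*

*(b) If exactly one rule is blind, then $c\,\varphi(n,H,\Gamma)\le R(n,H,\Gamma)\le C_P\,\varphi(n,H,2H\Gamma)$.*

*(c) If two or more rules are blind and $\Gamma\ge2$, then $R(n,H,\Gamma)\ge c_P$.*

*In particular, for each fixed $\Gamma\ge2$, the minimax regret tends to zero as $n,H\to\infty$ if and only if at most one rule is blind.*

Up to truncation at one, the rates in case (a) are as follows.

| | $\Gamma\le2$ | $\Gamma\ge2$ |
|---|---|---|
| $\log n\le H$ | $\dfrac{\Gamma-1}{\sqrt H\,(\log n)^{3/2}}$ | $\dfrac{\log^2\Gamma}{\sqrt H\,(\log n)^{3/2}}$ |
| $\log n\ge H$ | $\dfrac{\Gamma-1}{H^2}$ | $\dfrac{\log^2\Gamma}{H^2}$ |

The bottom row is a failure of identification, so more demonstrations do not reduce it. The top row shows that, for fixed $\Gamma$, reaching this floor takes exponentially many demonstrations.

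### 3.3 The Lower Bound

**Theorem 2 [Unavoidable Regret].** *For every family satisfying Assumption 1 and all $H\ge1$ and $n\ge\Gamma>1$,*
$$R(n,H,\Gamma)\ge c\,\varphi(n,H,\Gamma).$$
*In example (1), the bound $c\gamma\,\varphi(n,H,\Gamma)$ holds even if the reward is known to be context-free.*

So in (1), knowing that the reward is context-free does not improve the rate. The proof uses two experts that switch actions at slightly different contexts. The part of $\rho_e$ left free by the shift is chosen to hide the difference from all low-degree polynomials of the context.

### 3.4 Latent Distribution Matching

The true distribution of contexts and rules is a mixture. With weight $1/\Gamma$ it is the online population following the expert, and the rest is some other population. Our algorithm fits a mixture of this form and makes the online part as large as it can.

For a distribution $\omega$ on $\mathcal X\times\Pi$ and a function $g$ of a trajectory, let $\omega[g]$ be the mean of $g$ when $(x,\pi)\sim\omega$. Write $\hat{\mathbb E}g$ for its average over the demonstrations.

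A rule that is not blind has an affine *decoder* $\mathrm{dec}_\pi$, from $S\times S$ matrices to the affine hull of $\mathcal X$, with $\mathrm{dec}_\pi(P^\pi_x)=x$. Fix these decoders. Choose $B\ge1$ so that $f\circ\mathrm{dec}_\pi$ is $B$-Lipschitz in Frobenius norm for every such rule and every affine $f:\mathcal X\to[-1,1]$. Put
$$b=\Big\lceil\frac{16B^2S}{(1-\gamma)^2}\Big\rceil,\qquad \ell=4\tau b\Big\lceil\frac8{1-\gamma}\Big\rceil,\qquad k=\lfloor H/\ell\rfloor,\qquad N=\min\{n,e^k\}.$$
Appendix A constructs a finite class $\mathcal G$ of discriminators that does not depend on $\Gamma$ or on the true reward.

> **Algorithm 1: Latent Distribution Matching**
>
> 1. Let $p=\log(4N|\mathcal G|)$. For $g\in\mathcal G$, let $\varepsilon_g=2\sqrt{p\,\hat{\mathbb E}g^2/n}+10p\|g\|_\infty/n$.
> 2. Call $(\lambda,\hat\pi)$, with $\lambda\in[0,1]$, *feasible* if some distribution $\omega'$ on $\mathcal X\times\Pi$ satisfies
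> $$\big|\lambda\,(\rho_o\otimes\hat\pi)[g]+(1-\lambda)\,\omega'[g]-\hat{\mathbb E}g\big|\le\varepsilon_g\quad\text{for all }g\in\mathcal G.$$
> 3. Return the policy of a feasible pair with the largest $\lambda$, or any policy if there is no feasible pair.

The vectors $((\rho_o\otimes\hat\pi)[g])_g$ and $(\omega'[g])_g$ range over compact convex sets, so the largest $\lambda$ is attained.

**Theorem 3 [Adaptation to Unknown Shift].** *Let Assumptions 1 and 2 hold, let no rule be blind, and let $H\ge\ell$ and $n\ge2$. Put $\varepsilon=dSA\log(2HN)\,N^{-1/3}$. For every $\Gamma\ge1$ with $\rho_o\le\Gamma\rho_e$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Reg}\le C\,\frac{\Phi\big(K(\Gamma-1+\Gamma\varepsilon)\big)}{\sqrt k\,(\log N)^{3/2}}+C\,\Gamma\varepsilon .$$

For $\varepsilon\le1$ the numerator is at most $C(S\log A+\log\Gamma)^2$. For $\Gamma\ge2$, the leading term therefore has the optimal rate with a constant polynomial in $S$, $\log A$, $B$, $\tau$ and $1/(1-\gamma)$.

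The proof rests on a statistic whose mean is at most one when the demonstrated rule is optimal for its hidden context, and grows like $\exp(m\sqrt\Delta)$ when the rule has gap $\Delta$. Here $m^2$ has order $\sqrt k(\log N)^{3/2}$. A feasible policy cannot make this mean much larger than $\Gamma$, which forces $\Delta\lesssim(\log\Gamma)^2/m^2$. We also make the statistic monotone in the gap, which yields the factor $\Gamma-1$ for small shifts.

**Remark 1.** Algorithm 1 reweights latent contexts. Reweighting the observed trajectories, as in the corrective sampling that Tennenholtz et al. (2021) use alongside rewards, gives a weaker test. In example (1), for $\Gamma\ge4$, a policy with regret $c\gamma\min\{1,\log\Gamma/H\}$ can have a trajectory law equal to the demonstration law reweighted by factors of at most $\Gamma$. With unlimited data, the optimal rate is the square of this.

## 4 Imitating an Entropy-Regularized Expert

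An optimal expert reveals only which action is best. An entropy-regularized expert also reveals by how much, and this restores the sufficiency of context-free rewards.

We now drop Assumptions 1 and 2. The context space and the measurable map $x\mapsto P_x$ are arbitrary, and $r\in[0,1]^{S\times A}$ is context-free. For a known temperature $\alpha>0$, the expert satisfies the soft Bellman equation
$$\alpha\log\pi_x(a\mid s)=r(s,a)+\gamma\sum_{s'}P_x(s'\mid s,a)V_x(s')-V_x(s).\tag{2}$$
Regret is still measured against the unregularized optimum.

**Theorem 4 [Sufficiency of Context-Free Reward for Soft Experts].** *Suppose that, in every context and from every state, the expert plays each given state-action pair within $\tau$ steps with probability at least $1/2$. Let $H\ge8\tau\lceil4\log(2nSA)/(1-\gamma)\rceil$. There is a polynomial-time estimator $\hat r$, using only the demonstrations, $\alpha$ and $\gamma$, such that planning with $\hat r$ in each online context gives*
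$$\mathbb E\,\mathrm{Reg}\le\frac{C\,SA\sqrt{\Gamma(1+\alpha\sqrt\tau)}}{(1-\gamma)\,n^{1/4}} .$$

For fixed $\Gamma>1$ and $H$ of order $\log n$, the regret is thus $O(n^{-1/4})$. With an optimal expert and the same lengths, Theorem 2 gives $\Omega(1/\log^2n)$ already in example (1).

## 5 Related Work

**Imitation with Hidden Confounders.** The problem is due to Tennenholtz et al. (2021), the closest earlier work. Zhang et al. (2020) give graphical criteria for imitability. Swamy et al. (2022) study contexts that are hidden online as well, under asymptotic identifiability conditions. Bo and Ghassami (2026) use proxy variables to identify a shift-robust policy that does not depend on the latent state. Our target is the optimal context-dependent policy, which is in general not identified at any finite length. We know of no earlier minimax rate for it.

**Inverse Reinforcement Learning.** Without shift, the sufficiency of context-free rewards is the feature matching argument of Abbeel and Ng (2004). Belogolovsky et al. (2021) treat recorded contexts. Recovering rewards from log choice probabilities goes back to Hotz and Miller (1993), and Cao et al. (2021) characterize the remaining ambiguity. Kasahara and Shimotsu (2009) allow finitely many hidden types. Theorem 4 combines the Hotz–Miller identity with sample splitting inside each trajectory, and allows any set of types.

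**Polynomial Methods.** Pairing unbiased estimation of polynomials with moment matching is an established technique (Cai and Low, 2011; Wu and Yang, 2019). Under a constant rule, example (1) is the population of coins of Tian et al. (2017) and Vinayak et al. (2019). They estimate the mixing distribution in Wasserstein distance at the optimal rate $1/\sqrt{H\min\{H,\log n\}}$, for $H$ up to a small power of $n$. Our lower bound localizes the contexts as Vinayak et al. do. For fixed $\Gamma$ our rate is smaller than theirs by a factor $\min\{H,\log n\}$, so imitation is strictly easier than estimating $\rho_e$.

The gain comes from the one-sided nature of optimality. Related one-sided problems are support estimation under noise (Brunel et al., 2018) and reliable learning, where Kanade and Thaler (2014) use one-sided polynomials. Maximizing a mixture weight follows Blanchard et al. (2010). Estimating a power series from a random number of noisy copies follows Cesa-Bianchi et al. (2011).

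## 6 Conclusion

In affine contextual MDPs, the number of blind rules decides whether imitation survives a latent shift. When no rule is blind, one formula gives the price of the shift for every family of dynamics. A context-free reward need not lower this price for an optimal expert, but it lowers it exponentially for an entropy-regularized one.

The results have several limits. Algorithm 1 is not computationally efficient, and we assume that the online dynamics are known. With one blind rule, our bounds differ by a factor of up to $\log^2H$ for $\Gamma\ge2$, and by more as $\Gamma\to1$. We have not determined the minimax regret for $n<(H\Gamma)^5$, and we do not claim that the exponent in Theorem 4 is optimal.

# Appendix

## A Missing Proofs

Throughout, $e_j$ is the $j$-th elementary symmetric polynomial. We use the Chernoff bound that a binomial variable of mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.

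### A.1 Auxiliary Lemmas

Assume $N\ge36$, and set
$$m=\max\Big\{1,\Big\lfloor\frac{k^{1/4}(\log N)^{3/4}}{160}\Big\rfloor\Big\},\qquad V=3N^{1/24},\qquad M=\sqrt N,\qquad \chi(t)=\frac{T_m(1+t)-1}4 .$$
Then $m^2\ge c\sqrt k(\log N)^{3/2}$. Since $\log N\le k$, we also have $q:=2m-1\le k$.

The first lemma evaluates all rules from a trajectory of a single rule.

**Lemma 1.** *Fix $x$, a rule $\pi$ that is not blind, and $r\in\mathcal R$. From an infinite trajectory of $\pi$ in $x$ and independent randomness, one can compute, without knowing $x$, i.i.d. vectors $Y_1,\dots,Y_k\in\mathbb R^\Pi$ with*
$$\mathbb EY_i(\sigma)=v^r_x(\sigma),\qquad\mathbb EY_i(\sigma)^2\le4\qquad(\sigma\in\Pi).$$
*With probability at least $1-2e^{-k}$, the first $H$ transitions reveal $\pi$ and suffice for this computation.*

*Proof.* Let $Z_i$ be the zero-one matrix whose row $s$ marks the successor of the $i$-th visit to $s$. The chain can be generated by drawing an independent i.i.d. list of successors for each state, and it visits every state infinitely often. Hence the $Z_i$ are i.i.d., with mean $P^\pi_x$ and $\mathbb E\|Z_i-P^\pi_x\|_F^2\le S$.

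Average the $Z_i$ in disjoint batches of size $b$ and apply $\mathrm{dec}_\pi$. This gives i.i.d. points $\hat x_0,\hat x_1,\dots$ with mean $x$. Extend $P$ and $r$ affinely to these points. For a batch with average $\bar Z$, put $\zeta=B\|\bar Z-P^\pi_x\|_F$. Apply the definition of $B$ to the functions $x\mapsto r_x(s,a)$ and $x\mapsto\sum_{s'}P_x(s'\mid s,a)h(s')$ with $|h|\le1$. For every rule $\sigma$ this gives
$$\|P^\sigma_{\hat x}\|_{\infty\to\infty}\le1+\zeta,\qquad\|r^\sigma_{\hat x}\|_\infty\le1+\zeta .$$
Since $\mathbb E\zeta^2\le B^2S/b\le(1-\gamma)^2/16$, we have $\kappa:=\mathbb E(1+\zeta)^2\le1+\frac9{16}(1-\gamma)$.

Draw $J$ with $\Pr(J=j)=(1-\gamma)\gamma^j$, and set
$$Y(\sigma)=\nu^\top P^\sigma_{\hat x_1}\cdots P^\sigma_{\hat x_J}\,r^\sigma_{\hat x_0}.$$
Then $\mathbb EY(\sigma)^2\le(1-\gamma)\kappa/(1-\gamma\kappa)\le25/7<4$. Independence gives $\mathbb EY(\sigma)=v^r_x(\sigma)$. Repeat $k$ times with fresh batches.

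Let $L=k\lceil8/(1-\gamma)\rceil$. More than $L$ batches are needed only if a $\mathrm{Bin}(L,1-\gamma)$ variable is below $k$, which has probability at most $e^{-k}$. The first $H$ steps contain $4bL$ disjoint windows of length $\tau$. Given the past, each window visits a fixed state with probability at least $1/2$. So some state is visited fewer than $bL$ times with probability at most $Se^{-bL/4}\le e^{-k}$. Outside these two events, all required batches are available and every action $\pi(s)$ has been seen. ∎

**Lemma 2.** *There is a nondecreasing polynomial $\psi$ of degree $q$ with the following properties.*

*(i) $\psi(-1)=0$, $\psi(0)\le1$, and $\psi(t)-\psi(0)\ge\chi(t)$ for $t\ge0$.*

*(ii) For $t\in[-1,1]$ and $j\ge0$,*
$$\frac{|\psi^{(j)}(t)|}{j!}\le\frac{(2q)^{2j}}{(2j)!}\,(1+\psi(t)).$$

*(iii) There is a function $\Psi:\mathbb R^k\to\mathbb R$ such that, for i.i.d. $W_1,\dots,W_k$ with mean $t\in[-1,1]$ and variance at most $16$,*
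$$\mathbb E\Psi(W)=\psi(t),\qquad\|\Psi(W)\|_2\le V(1+\psi(t)).$$

*Proof.* Define
$$F(t)=\frac{T_m(1+2t)-1}{2m^2t},\qquad\psi(t)=\frac{m^2}2\int_{-1}^tF(u)^2\,du .$$
The function $F$ is a polynomial of degree $m-1$, a rescaled Fejér kernel.

(i) On $[-1,1]$ we have $|T_m|\le1$ and $|T_m'|\le m^2$. Hence $|F(t)|\le\min\{1,1/(m^2|t|)\}$ on $[-1,0]$, and integration gives $\psi(0)\le1$. The Taylor coefficients of $T_m$ at $1$ are nonnegative and $T_m'(1)=m^2$. So $F$ is nondecreasing and at least one on $[0,\infty)$. Integrating over $[t/2,t]$ gives
$$\psi(t)-\psi(0)\ge\frac{m^2t}4F(t/2)=\chi(t).$$

(ii) V. Markov's inequality (Rivlin, 1990) states that a polynomial $f$ of degree $q$ satisfies, in the supremum norm on an interval $I$,
$$\|f^{(j)}\|\le\Big(\frac2{|I|}\Big)^j\prod_{i<j}\frac{q^2-i^2}{2i+1}\,\|f\| .$$
Take $I=[-1,\max\{t,0\}]$. Its length is at least one, and $0\le\psi\le1+\psi(t)$ on it. The claim follows from $(2j)!=2^jj!\prod_{i<j}(2i+1)$.

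(iii) Write $\psi(t)=\sum_jc_jt^j$ and let $\Psi(W)=\sum_jc_je_j(W)/\binom kj$. This is unbiased. A symmetric multi-affine polynomial is determined by its values on the diagonal, so
$$\Psi(W)=\sum_{j=0}^q\frac{\psi^{(j)}(t)}{j!}\,\frac{e_j(W_1-t,\dots,W_k-t)}{\binom kj}.$$
By orthogonality, $\|e_j(W-t)\|_2\le4^j\binom kj^{1/2}$. Use (ii), $\binom kj\ge(k/j)^j$ and $(2j)!\ge(2j/e)^{2j}$. With $y=(4e^2q^2/\sqrt k)^{2/3}$ we get
$$\frac{\|\Psi(W)\|_2}{1+\psi(t)}\le1+\sum_{j\ge1}\Big(\frac yj\Big)^{3j/2}\le\Big(\sum_{j\ge0}\frac{y^j}{j!}\Big)^{3/2}=e^{3y/2}.$$
If $m\ge2$, then $q\le k^{1/4}(\log N)^{3/4}/80$. This gives $y\le(\log N)/36$ and $e^{3y/2}\le N^{1/24}$. If $m=1$, then $\psi(t)=(1+t)/2$ and $\|\Psi(W)\|_2\le3$ directly. ∎

For $r\in\mathcal R$, define
$$G_r(x,\pi)=\frac1K\sum_{\sigma\in\Pi}\psi\big(v^r_x(\sigma)-v^r_x(\pi)\big)\ge0 .$$
Let $\pi^*_x$ be optimal for $r$, and let $\Delta(x,\pi)=v^r_x(\pi^*_x)-v^r_x(\pi)$. Replacing $\pi^*_x$ by $\pi$ raises every argument of $\psi$ by $\Delta(x,\pi)$. No term decreases, and the term $\sigma=\pi^*_x$ rises by at least $\chi(\Delta(x,\pi))$. Therefore
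$$G_r(x,\pi^*_x)\le1,\qquad G_r(x,\pi)\ge G_r(x,\pi^*_x)+\frac{\chi(\Delta(x,\pi))}K.\tag{3}$$

The next lemma turns $G_r$ into a bounded statistic. Estimates of large magnitude are replaced by a large positive value, so that bad rules cannot benefit from the truncation.

**Lemma 3.** *For each $r\in\mathcal R$ there is a function $g_r$ of a length-$H$ trajectory, with $|g_r|\le72N^{7/12}$, that vanishes on trajectories of blind rules. For every $x$ and every rule $\pi$ that is not blind:*

*(i) If $G_r(x,\pi)\ge z+y$ with $|z|\le1$ and $y\ge0$, then*
$$\mathbb E[g_r\mid x,\pi]\ge z+\tfrac14\min\{y,M\}-CN^{-1/3}.$$

*(ii) If $G_r(x,\pi)\le2$, then*
$$\mathbb E[g_r\mid x,\pi]\le G_r(x,\pi)+CN^{-1/3},\qquad\mathbb E[g_r^2\mid x,\pi]\le CN^{1/4}.$$

*Proof.* Write $G=G_r(x,\pi)$ and first consider an infinite trajectory. Let
$$U=\frac1K\sum_\sigma\Psi\big((Y_i(\sigma)-Y_i(\pi))_{i\le k}\big).$$
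Lemmas 1 and 2 give $\mathbb EU=G$ and $\|U\|_2\le V(1+G)$. Put $M'=8V^2M=72N^{7/12}$. Let $\tilde g=U$ if $|U|\le M$, and $\tilde g=M'$ otherwise. With $\beta=\Pr(|U|>M)$, Cauchy–Schwarz gives
$$\mathbb E\tilde g\ge G-V(1+G)\sqrt\beta+\beta M'\ge G-\frac{(1+G)^2}{32M}.\tag{4}$$

For (i) we may take $y=G-z$. If $G\le M$, then $y\le2M$ and $(1+G)^2\le8+4yM$. So (4) gives $\mathbb E\tilde g\ge z+\frac78y-\frac1{4M}$.

Now let $G>M$. If $V\sqrt\beta\le1/2$, the first inequality in (4) gives $\mathbb E\tilde g\ge(M-1)/2$. Otherwise $\mathbb E\tilde g\ge-M+\beta M'\ge M$. Both bounds are at least $z+M/4$, because $M\ge6$.

For (ii), we have $\mathbb EU^2\le9V^2$ and $\beta\le9V^2/M^2$. Hence
$$\mathbb E\tilde g\le G+\frac{\mathbb EU^2}M+\beta M'\le G+\frac{81V^4}M,\qquad\mathbb E\tilde g^2\le\mathbb EU^2+\beta M'^2\le585V^6 .$$
Here $V^4/M\le CN^{-1/3}$ and $V^6\le CN^{1/4}$.

Finally, replace $\tilde g$ by zero if the first $H$ transitions do not reveal the rule, reveal a blind rule, or do not suffice for the computation. For $\pi$ not blind, this changes the mean by at most $2M'e^{-k}\le CN^{-1/3}$. Let $g_r$ be the average of the result over the auxiliary randomness. Neither step increases the second moment. ∎

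**Lemma 4.** *If a random variable $\Delta\in[0,1]$ satisfies $\mathbb E\min\{\chi(\Delta)/K,M\}\le Z$, then*
$$\mathbb E\Delta\le\frac{\Phi(4KZ)}{m^2}+\frac ZM .$$

*Proof.* Let $\Delta'=\Delta\,\mathbf 1\{\chi(\Delta)\le KM\}$. Then $\Pr(\Delta'\ne\Delta)\le Z/M$ and $\mathbb E\chi(\Delta')\le KZ$. Since $T_m$ is convex on $[1,\infty)$, we get $T_m(1+\mathbb E\Delta')\le1+4KZ$. Equivalently, $m^2\Phi(\mathbb E\Delta')\le\Phi(4KZ)$. Finally, $\Phi(t)\ge t$ on $[0,1]$. ∎

**The Discriminator Class.** Take a $1/(k^2N)$-net of $\mathcal R$ in the supremum norm, contained in $\mathcal R$ and of size at most $(3k^2N)^{(d+1)SA}$. Let $\mathcal G$ consist of the functions $g_{r'}$ for $r'$ in the net. Then $p\le C\,dSA\log(2HN)$.

### A.2 Proofs for Section 3

**Proof of Proposition 1.** The expert always plays $a_1$ when $u>0$, and always plays $a_0$ when $u<0$. Under these two constant rules, the discounted frequency of state $1$ is $\frac12+\frac{\gamma u}4$ and $\frac12-\frac{\gamma u}4$ respectively. For a policy that uses only these rules, $d^\pi_\rho$ is therefore determined by the probability of each rule and the mean of $u$ given the rule.

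Let $\rho_o$ be uniform on $\{\pm1,\pm\frac14\}$. Let $\rho_e$ give mass $\frac1{12}$ to each of $\pm1$ and mass $\frac5{12}$ to each of $\pm\frac14$. Let $\pi_0$ play $a_1$ on $\{1,-\frac14\}$ and $a_0$ on $\{-1,\frac14\}$. Under both $(\rho_o,\pi_0)$ and $(\rho_e,\pi^*)$, each rule has probability $\frac12$. Under both, the mean of $u$ is $\frac38$ given $a_1$ and $-\frac38$ given $a_0$. So the two distributions agree. Yet $\pi_0$ loses $\gamma/8$ on half of the online contexts. ∎

**Proof of Theorem 2.** Choose an affine function $u$ from $\mathcal X$ onto $[-1,1]$. Take a segment in $\mathcal X$ joining a point with $u=-1$ to a point with $u=1$, and label its points by $u$. Put
$$D=\min\{H,\lceil\log_22n\rceil\},\qquad w=\tfrac14\sqrt{D/H},\qquad\Lambda=\max\{2,\Gamma-1\},$$
$$\beta=\frac{\Gamma-1}\Lambda\le1,\qquad\delta=w\tanh^2\Big(\frac{\operatorname{arccosh}\Lambda}{2D}\Big).$$
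The choice of $\delta$ gives $T_D\big(\frac{w+\delta}{w-\delta}\big)=\Lambda$.

*Two rewards.* In every state, let $r^\pm$ pay $\frac12+\frac14(u\pm\frac\delta2)$ for $a_1$, $\frac12$ for $a_0$, and zero for other actions. Whatever the dynamics, the expert always plays $a_1$ if $u>\mp\delta/2$, and always plays $a_0$ if $u<\mp\delta/2$. At $u=0$, the regrets of any policy under $r^+$ and $r^-$ sum to at least $\delta/8$.

*Two populations.* Let $\delta=u_0<\dots<u_D=w$ be the points at which $T_D\big(\frac{w+\delta-2u}{w-\delta}\big)$ takes the values $(-1)^i$. Lagrange interpolation gives weights $l_i$ such that $f(0)=\sum_il_if(u_i)$ for all polynomials $f$ of degree at most $D$. The weight $l_i$ has sign $(-1)^i$. Applying the identity to the Chebyshev polynomial just displayed gives $\sum_i|l_i|=\Lambda$.

Write $[u]$ for the unit mass at $u$. Let $\mu_+$ and $\mu_-$ be the positive and negative parts of $\sum_il_i[u_i]$, and let $\bar\mu_\pm$ be their reflections about zero. Define
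$$\rho_o=\beta[0]+(1-\beta)[1],\qquad\rho_e^\pm=\frac{\rho_o+\beta(\mu_\mp+\bar\mu_\pm)}\Gamma .$$
These are probability measures because $1+\beta\Lambda=\Gamma$, and $\rho_o\le\Gamma\rho^\pm_e$.

The measures of contexts in which the two experts play $a_1$ differ by
$$\mu=\frac\beta\Gamma\big([0]+\mu_--\mu_+\big).$$
For $a_0$ they differ by minus the reflection of $\mu$. Both signed measures are supported on $[-w,w]$, have total absolute mass at most one, and annihilate polynomials of degree at most $D$.

*The data cannot separate them.* On the segment write $P_u=P_0+u\dot P$. Since $P_{\pm1}\ge0$, we have $|\dot P|\le P_0$ entrywise. For a constant rule $a$, the likelihood ratio of a trajectory in context $u$ against context $0$ is
$$\prod_{t=1}^H(1+u\xi_t)=\sum_{j=0}^Hu^je_j(\xi),\qquad\xi_t=\frac{\dot P(s_t\mid s_{t-1},a)}{P_0(s_t\mid s_{t-1},a)} .$$
In context $0$, the $\xi_t$ are martingale differences bounded by one. The two terms on the right of
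$$e_j(\xi_{1:t})=e_j(\xi_{1:t-1})+\xi_te_{j-1}(\xi_{1:t-1})$$
are therefore orthogonal, and induction gives $\mathbb Ee_j(\xi)^2\le\binom Hj$.

Integrate the likelihood ratio against the two signed measures. The laws of one demonstration then differ in total variation by at most
$$\sum_{D<j\le H}w^j\binom Hj^{1/2}\le\sum_{D<j\le H}\Big(\frac{eHw^2}j\Big)^{j/2}\le\sum_{D<j\le H}2^{-j}\le\frac1{2n}.$$
The sums are empty if $D=H$. The two datasets are thus within total variation $1/2$. The two expected regrets of any learner sum to at least $\beta\delta/16$, so $R\ge\beta\delta/32$.

*The rate.* We use $\tanh y\ge\frac12\min\{y,1\}$. For $\Gamma\le3$ we have $\Lambda=2$ and $\operatorname{arccosh}^2\Gamma\le4\beta$. For $\Gamma>3$ we have $\beta=1$ and $\operatorname{arccosh}\Lambda\ge\frac12\operatorname{arccosh}\Gamma$. In both cases
$$\beta\delta\ge c\sqrt{D/H}\,\min\{1,\operatorname{arccosh}^2\Gamma/D^2\}.$$
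Since $n\ge\Gamma$, either $D=H$ or $D\ge\log2\Gamma\ge\operatorname{arccosh}\Gamma$. Also $D\le C\min\{H,\log n\}$. Hence $\beta\delta\ge c\,\varphi(n,H,\Gamma)$.

*Context-free rewards.* In example (1), use instead
$$r^\pm(s,a)=\tfrac14+\tfrac s2\pm\tfrac{\gamma\delta}8\mathbf 1\{a=a_1\}.\tag{5}$$
A policy that plays $a_1$ with discounted frequency $f$ has value $\frac\gamma4(u\pm\frac\delta2)f$, plus a term that does not depend on the policy. So the experts are unchanged, and all gaps are multiplied by $\gamma$. ∎

**Proof of Remark 1.** Use $r^+$ from (5) with $\delta=\min\{1,\log(\Gamma/2)/H\}$. Take $\rho_o=[0]$ and $\rho_e=\frac12([0]+[-\delta])$. The constant rule $a_0$ has regret $\gamma\delta/8$ at $u=0$, and the expert plays it at $u=-\delta$. Its trajectory law at $0$ is at most $(1-\delta/2)^{-H}\le\Gamma/2$ times its law at $-\delta$. It is therefore at most $\Gamma$ times the demonstration law. ∎

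**Proof of Theorem 3.** If $N<36$, the bound is trivial for large $C$. So assume $N\ge36$, and let $\omega^*=\rho_e\otimes\pi^*$.

*The expert is feasible.* We use Theorem 4 of Maurer and Pontil (2009). For $n$ i.i.d. variables in $[0,1]$ with sample variance $V_n$, with probability at least $1-\delta$, the mean exceeds the sample mean by at most
$$\sqrt{\frac{2V_n\log(2/\delta)}n}+\frac{7\log(2/\delta)}{3(n-1)}.$$
Rescale $\pm g$ to $[0,1]$ and take a union bound. On an event $\mathcal E$ of probability at least $1-1/N$, we have $|\omega^*[g]-\hat{\mathbb E}g|\le\varepsilon_g$ for all $g\in\mathcal G$.

Write $\rho_e=\frac1\Gamma\rho_o+(1-\frac1\Gamma)\rho'$ for a probability measure $\rho'$. On $\mathcal E$ the pair $(1/\Gamma,\pi^*)$ is feasible, so the returned pair has $\lambda\ge1/\Gamma$. Moving the excess weight into $\omega'$ shows that $(1/\Gamma,\hat\pi)$ is feasible too. Let $\hat\omega$ be the corresponding mixture.

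*One discriminator suffices.* Let $r'$ be the net point nearest to the true reward $r$, and let $g=g_{r'}$. By Lemma 2(ii), $\log(1+\psi)$ is $2k^2$-Lipschitz on $[-1,1]$. Value differences under $r$ and $r'$ differ by at most $2/(k^2N)$. Hence $1+G_{r'}$ and $1+G_r$ agree within a factor $e^{4/N}$. With $G^*(x)=G_r(x,\pi^*_x)$, inequality (3) gives
$$G_{r'}(x,\pi^*_x)\le G^*(x)+\frac{10}N,\qquad G_{r'}(x,\pi)\ge G^*(x)-\frac8N+\frac{\chi(\Delta(x,\pi))}{2K}.$$
Lemma 3 now gives, with $\eta=CN^{-1/3}$,
$$\mathbb E[g\mid x,\pi^*_x]\le G^*(x)+\eta,\tag{6}$$
$$\mathbb E[g\mid x,\pi]\ge G^*(x)+\tfrac18\min\{\chi(\Delta(x,\pi))/K,M\}-\eta .\tag{7}$$
It also gives $\omega^*[g^2]\le CN^{1/4}$. Since $n\ge N$, it follows that
$$\mathbb E\varepsilon_g\le C\big(\sqrt p\,N^{-3/8}+pN^{-5/12}\big)\le C\varepsilon .$$

*Comparing the mixtures.* Recall that $0\le G^*\le1$. By (6) and (7),
$$\omega^*[g]\le\frac1\Gamma\mathbb E_{\rho_o}G^*+1-\frac1\Gamma+\eta,$$
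$$\hat\omega[g]\ge\frac1\Gamma\mathbb E_{\rho_o}G^*+\frac1{8\Gamma}\mathbb E_{\rho_o\otimes\hat\pi}\min\{\chi(\Delta)/K,M\}-\eta .$$
On $\mathcal E$ we have $\hat\omega[g]\le\omega^*[g]+2\varepsilon_g$. The terms in $G^*$ cancel, leaving
$$\mathbb E_{\rho_o\otimes\hat\pi}\min\{\chi(\Delta)/K,M\}\le Z:=8(\Gamma-1)+16\Gamma(\eta+\varepsilon_g).$$
Lemma 4 and the concavity of $\Phi$ give
$$\mathbb E\,\mathrm{Reg}\le\frac{\Phi(4K\,\mathbb EZ)}{m^2}+\frac{\mathbb EZ}M+\frac1N .$$
Finally, $\mathbb EZ\le C(\Gamma-1+\Gamma\varepsilon)$, $\Phi(Cz)\le C\Phi(z)$ for $C\ge1$, and $m^2\ge c\sqrt k(\log N)^{3/2}$. The last two terms are at most $C\Gamma\varepsilon$. ∎

**Proof of Theorem 1.** The lower bounds in (a) and (b) are Theorem 2.

For the upper bounds, note that $\operatorname{arccosh}^2\Gamma=\Phi(\Gamma-1)\ge1/H$. If $H\le C_P$ or $\log\Gamma>k/6$, then $\varphi\ge c_P$ and there is nothing to prove. So we may assume $k\ge H/(2\ell)$, $N\ge36$ and $\Gamma\le e^{k/6}$. Put $D_0=\min\{H,\log n\}$. Then
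$$m^2\ge c\sqrt k(\log N)^{3/2}\ge c_P\sqrt H\,D_0^{3/2}.$$

*(a) No blind rule.* If $N=n$, then $n\ge(H\Gamma)^5$ gives
$$\Gamma\varepsilon\le C_P\,\Gamma n^{-3/10}(\log n)^{-3/2}\le C_P(HD_0)^{-3/2}.$$
If $N=e^k$, then $\Gamma\varepsilon\le C_PHe^{-k/6}\le C_PH^{-3}$, so the same final bound holds. Thus $\Gamma\varepsilon\le C_P(\Gamma-1)$ and $\Gamma\varepsilon\le C_P\varphi$. Theorem 3 and the concavity of $\Phi$ give the claim.

*(b) One blind rule $\pi_b$.* Here the learner uses $\Gamma$. Let $\mathcal F$ be the convex set of policies $\hat\pi$ for which $(1/\Gamma,\hat\pi)$ is feasible. On $\mathcal E$ it contains $\pi^*$.

Bounds (6) and (7) still hold for rules other than $\pi_b$, and $g$ vanishes under $\pi_b$. In particular $\omega^*[g]\le1+\eta$, and $\mathbb E\varepsilon_g\le C\varepsilon$ as before. On $\mathcal E$, comparing the mixtures shows that every $\hat\pi\in\mathcal F$ satisfies
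$$\mathbb E_{\rho_o\otimes\hat\pi}\big[\mathbf 1\{\pi\ne\pi_b\}\min\{\chi(\Delta)/K,M\}\big]\le Z_1:=8\Gamma(1+2\eta+2\varepsilon_g),\tag{8}$$
where $\mathbb EZ_1\le C_P\Gamma$.

It remains to control wrong uses of $\pi_b$. Let $\theta=1/(2m^2)$ and $h(x)=1-\hat\pi(\pi_b\mid x)$. Choose $\hat\pi\in\mathcal F$ that maximizes $\mathbb E_{\rho_o}\log(\theta+h)$ to within $\theta$. The learner plays $\pi_b$ where $h(x)\le\theta$. Elsewhere it draws from $\hat\pi(\cdot\mid x)$ conditioned on $\pi\ne\pi_b$.

Let $\mathcal B=\{x:h(x)\le\theta,\ \pi^*_x\ne\pi_b\}$. Replacing $\hat\pi$ by $(1-\theta)\hat\pi+\theta\pi^*\in\mathcal F$ multiplies $\theta+h$ by at least $1-\theta$ everywhere, and by at least $\frac32(1-\theta)$ on $\mathcal B$. Hence
$$\log(1-\theta)+\rho_o(\mathcal B)\log\tfrac32\le\theta,$$
which gives $\rho_o(\mathcal B)\le8\theta$.

On $\{h>\theta\}$, conditioning inflates (8) by at most $1/\theta$. Apply Lemma 4 to $\Delta\,\mathbf 1\{h>\theta\}$ and take expectations:
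$$\mathbb E\,\mathrm{Reg}\le\frac4{m^2}+\frac{\Phi(C_P\Gamma m^2)}{m^2}+\frac{C_P\Gamma m^2}{\sqrt N}+\frac1N .$$
Whether $N=n$ or $N=e^k$, we have $\Gamma m^4\le\Gamma H(\log N)^3\le C_P\sqrt N$. The last two terms are therefore at most $C_P/m^2$. Since $m\le H$, the total is at most $C_P\log^2(2H\Gamma)/m^2$, as required.

*(c) Two blind rules $\pi_0\ne\pi_1$.* Let $x$ lie in the relative interior of $\mathcal X$. Since the transitions are affine, there are contexts $x_0,x_1\ne x$ with $P^{\pi_i}_{x_i}=P^{\pi_i}_x$. For $i\in\{0,1\}$, choose an affine $f_i$ with $f_i(x)=0$ and $f_i(x_{1-i})=1$, and let
$$r^i=\tfrac12+c_0\big[(1-f_i)\mathbf 1\{a=\pi_i(s)\}+f_i\mathbf 1\{a=\pi_{1-i}(s)\}\big].$$
Here $c_0>0$ is small enough that both rewards lie in $\mathcal R$. Under $r^i$, the expert plays $\pi_i$ at $x$ and $\pi_{1-i}$ at $x_{1-i}$.

Take $\rho_o=[x]$ and $\rho^i_e=\frac12([x]+[x_{1-i}])$. For both values of $i$, a demonstration is an equal mixture of the trajectory laws of $\pi_0$ and $\pi_1$ in context $x$. The data thus have the same law for every $n$ and $H$.

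In context $x$, consider any policy. Until it departs from $\pi_0$, it moves like the chain of $\pi_0$. By Assumption 2, that chain reaches a state where the two rules differ within its first $\tau$ states with probability at least $1/2$. So with at least this probability the policy departs from one of the two rules before time $\tau$. Its two regrets sum to at least $c_0(1-\gamma)\gamma^\tau/2$, which proves (c) for all $n$ and $H$.

The final statement follows because $R$ is nonincreasing in $n$ and $H$. ∎

### A.3 Proofs for Section 4

**Proof of Theorem 4.** Fix any rule $\sigma$, and let $J$ be geometric as in Lemma 1. For $f\in\mathbb R^{S\times A}$, let $Q_xf(s,a)=\mathbb Ef(s_J,a_J)$, where the path starts from $(s,a)$ in context $x$ and then follows $\sigma$. Define the advantage matrix $\mathsf A_x$ by
$$\mathsf A_xf(s,a)=Q_xf(s,a)-Q_xf(s,\sigma(s)).$$
For $f(s,a)=V_x(s)-\gamma\sum_{s'}P_x(s'\mid s,a)V_x(s')$, the sum defining $Q_xf$ telescopes to $(1-\gamma)V_x(s)$. So $\mathsf A_xf=0$, and (2) gives
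$$\mathsf A_xr=\alpha\,\mathsf A_x\log\pi_x\qquad\text{for every }x.\tag{9}$$

The performance difference lemma (Kakade and Langford, 2002) reads
$$v^f_x(\pi)-v^f_x(\sigma)=(1-\gamma)^{-1}\,\mathbb E_{d^\pi(\cdot\mid x)}\,\mathsf A_xf .$$
Applied to $f=\hat r-r$, it shows that a rule optimal for $\hat r$ in context $x$ has regret at most
$$\frac2{1-\gamma}\|\mathsf A_x(\hat r-r)\|_2.\tag{10}$$

*Three independent estimates from one trajectory.* First let the trajectory be infinite. Given $x$, the successive actions at each state and the successive successors of each pair form mutually independent i.i.d. lists.

Draw $J$. From each pair, simulate $J$ steps under $\sigma$, using at step $j$ entry $2j-1$ of the current pair's successor list. Let row $(s,a)$ of $\hat{\mathsf A}$ be the indicator of the endpoint from $(s,a)$ minus the indicator of the endpoint from $(s,\sigma(s))$. Build $\hat{\mathsf A}'$ in the same way from the even entries and an independent $J'$. Both matrices have mean $\mathsf A_x$.

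Let $W(s,a)$ count the visits to $s$ before $a$ is first chosen there, and put $\hat\lambda(s,a)=-\sum_{j=1}^{W(s,a)}1/j$. Then
$$\mathbb E\hat\lambda(s,a)=-\sum_{j\ge1}\frac{(1-\pi_x(a\mid s))^j}j=\log\pi_x(a\mid s).$$
The hitting assumption implies $\pi_x(a\mid s)\ge1/(2\tau)$. Hence $\mathbb E\hat\lambda(s,a)^2\le4\,\mathbb EW(s,a)\le8\tau$. Given $x$, the estimates $\hat{\mathsf A}$, $\hat{\mathsf A}'$ and $\hat\lambda$ are independent.

*The estimator.* Let $\hat\Sigma$ and $\hat y$ be the averages over the demonstrations of $\hat{\mathsf A}^\top\hat{\mathsf A}'$ and $\alpha\hat{\mathsf A}^\top\hat{\mathsf A}'\hat\lambda$. By (9), their means are $\Sigma=\mathbb E_{\rho_e}\mathsf A_x^\top\mathsf A_x$ and $\Sigma r$. Let $\hat r$ minimize $\|\hat\Sigma f-\hat y\|_1$ over $f\in[0,1]^{S\times A}$. This is a linear program.

Let $E$ be the sum of the absolute entries of $\hat\Sigma-\Sigma$ and of $\hat y-\Sigma r$. The absolute entries of $\hat{\mathsf A}^\top\hat{\mathsf A}'$ sum to at most $4SA$, and $\mathbb E\|\hat\lambda\|_\infty^2\le8\tau SA$. Cauchy–Schwarz therefore gives
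$$\mathbb EE\le\frac{C(SA)^2(1+\alpha\sqrt\tau)}{\sqrt n}.$$
Since $\hat r$ does at least as well as $r$ in the linear program, $\|\Sigma(\hat r-r)\|_1\le2E$. Using $\|\hat r-r\|_\infty\le1$, we get
$$\mathbb E_{\rho_o}\|\mathsf A_x(\hat r-r)\|_2^2\le\Gamma\,(\hat r-r)^\top\Sigma(\hat r-r)\le2\Gamma E .$$
With (10) and Jensen's inequality, this gives the stated bound for infinite trajectories.

*Finite length.* Let $L=\lceil4\log(2nSA)/(1-\gamma)\rceil$. The three estimates can be computed if $J,J'\le L$ and every pair is played at least $2L$ times. We have $\Pr(J>L)\le(2nSA)^{-4}$. Since $H\ge8\tau L$, a given pair is played fewer than $2L$ times with probability at most $e^{-L/2}\le(2nSA)^{-2}$. By a union bound, the computation succeeds on all demonstrations except with probability $1/n$. On failure we return $\hat r=0$, which adds at most $1/n$ to the expected regret. ∎
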